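\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ttt}[1]{\texttt{#1}}
\DeclareMathOperator{\en}{end}
\DeclareMathOperator{\be}{beg}
\DeclareMathOperator{\low}{low}

\title{Representing Rule-based Chatbots\\ with a Constant Number of Transformer Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a Transformer need more layers to follow more complicated conversational rules?
The known construction for the ELIZA chatbot spends one layer on each wildcard of a template, and at fixed precision such patterns are known to require linear depth.
We show that at logarithmic precision the depth need not depend on the rules at all.
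For every ELIZA script of size $s$ with at most $k$ wildcards per template, and every $d\ge1$, we construct a decoder-only softmax Transformer with $O(d)$ layers and width $s^{O(1)}k^{O(k^{1/d})}$ that implements the script exactly.
One set of weights serves conversations of every length, with an unbounded memory queue and without positional encodings, padding or Chain-of-Thought, and the feedforward layers are explicit.
If arbitrary feedforward layers are allowed, as in the earlier construction, then $O(\log k/\log\log k)$ layers suffice at polynomial width, fewer than pointer doubling requires.
As a consequence, a single number of layers suffices for all piecewise testable languages.
\end{abstract}

\section{Introduction}

Explicit constructions show what a Transformer can compute and suggest what resources a behavior requires.
\citet{friedman2024} brought this method to dialogue by constructing a Transformer for ELIZA \citep{weizenbaum1966}, a chatbot that matches each user input against templates with wildcards and assembles a response from the matched pieces.
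Their construction works through a template from left to right, so a template with $k$ wildcards costs about $k$ layers.
It also fixes in advance the number and length of the turns, and it treats feedforward layers as arbitrary functions.

Later results suggest that the growth in depth is inherent.
\citet{yang2025} proved that fixed-precision Transformers need depth linear in $k$ to test for subsequences of length $k$, a special case of template matching.
With more precision one can adapt pointer doubling \citep{sanford2024} and reach $O(\log k)$ layers.
We know of no earlier method that does better on inputs of all lengths.
The difficulty is that the search for each word of a template starts where the previous search ended.

We show that these searches need not be run in sequence (Table~\ref{tab:compare}).
First, we prove that an absolute constant number of layers suffices for every script and every conversation length (Theorem~\ref{thm:main}).
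The price is width, but for any fixed $\varepsilon>0$ a width of $s^{O(1)}2^{O(k^\varepsilon)}$ is enough.
Next, we prove that with the feedforward layers of \citet{friedman2024}, the depth can be made sublogarithmic at polynomial width (Theorem~\ref{thm:poly}).

Both results rest on one observation.
The position at which a greedy match ends has a short description, and given that description, a candidate position can be checked by queries that do not depend on each other.
There are few enough descriptions that the tokens of the user's input can try them all.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Task & Layers & Width & Lengths\\
\midrule
\citet{friedman2024}$^*$ & ELIZA & $O(k)$ & grows with length limits & bounded\\
\citet{yang2025}, fixed precision & subsequences & $\Theta(k)$ & polynomial & all\\
Pointer doubling & matching & $O(\log k)$ & polynomial & all\\
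\midrule
Theorem~\ref{thm:main}, any $d\ge1$ & ELIZA & $O(d)$ & $s^{O(1)}k^{O(k^{1/d})}$ & all\\
Theorem~\ref{thm:poly}$^*$ & ELIZA & $O(\log k/\log\log k)$ & $s^{O(1)}$ & all\\
\bottomrule
\end{tabular}
\caption{Constructions for scripts of size $s$ with $k$ wildcards per template. A star marks unrestricted feedforward layers. The third row is an adaptation of a known technique, not a published theorem about ELIZA.}
\label{tab:compare}
\end{table}

\section{Background: ELIZA}
\label{sec:background}

We use the version of ELIZA in the main construction of \citet{friedman2024}.

\subsection{Local Pattern Matching}

A \emph{script} contains a ranked list of \emph{templates} over a finite vocabulary.
Each symbol of a template is a word, a class of words, a slot for a fixed number of arbitrary words, or the \emph{wildcard} \ttt{0}, which stands for any sequence of words, possibly empty.
A match cuts the whole input into \emph{groups}, one per symbol.
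Among several matches, ELIZA takes the one whose sequence of wildcard lengths is lexicographically least.

Each template has a list of \emph{reassembly rules}.
A rule is a sequence of words and group numbers.
It is applied by replacing each number with that group, optionally under a fixed word-for-word translation.
For example, the template \ttt{0 need 0} and the rule ``why do you want \ttt{3}'' turn ``I need a holiday'' into ``why do you want a holiday.''
ELIZA selects the matching template of highest rank.

\subsection{Long-Term Memory}

\paragraph{Cycling through reassembly rules}
A list of $R$ rules, numbered from $0$, that has been used $r$ times before supplies rule $r\bmod R$.

\paragraph{Memory queue}
One of the templates is the \emph{memory template}, and inputs that match it are appended to a queue.
When an input matches no template, ELIZA removes the oldest queued input and transforms it using a separate list of memory rules.
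If the queue is empty, it uses a list of constant \emph{null} responses.

Throughout, $k\ge4$ bounds the number of wildcards in a template, and $s\ge k$ bounds the size of the script, including its vocabulary, with slot lengths in unary.
Logarithms are binary, and all constants in $O(\cdot)$ are absolute.

\section{Constructions}
\label{sec:constructions}

This section states the results and explains the mechanisms.
Appendix~\ref{app} completes the proofs.

\paragraph{Setup}
Our Transformers have causal softmax attention and residual connections, with no positional encodings and no layer normalization.
The input is a beginning-of-sequence token at position $0$, followed by turns that open with \ttt{u:} or \ttt{e:}.
A Transformer \emph{implements} a script if, after any conversation ending in \ttt{e:}, greedy decoding produces ELIZA's response followed by \ttt{u:}.

A feedforward layer is \emph{unrestricted} if it may be any position-wise function, as in \citet{weiss2021} and \citet{friedman2024}.
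It is \emph{explicit} if it has one hidden layer in which each unit computes $a\cdot\mathrm{ReLU}(b)$, the integer nearest to $a$, or $1/a$, where $a$ and $b$ are affine in the input.
The last two kinds of unit can be replaced by a position coordinate and temperature scaling (App.~\ref{app:programs}).

The \emph{width} bounds the embedding dimension, the total dimension of the heads in a layer, and the number of hidden units in an explicit layer.
\emph{Precision $P$} means that all activations have magnitude at most $2^P$, and that it suffices to compute the non-integer ones to within $2^{-P}$.
Some such bound is needed, since one real number could otherwise hold the whole conversation.

\begin{theorem}\label{thm:main}
For every script and every integer $d\ge1$, there is a Transformer with explicit feedforward layers, $O(d)$ layers and width $s^{O(1)}k^{O(k^{1/d})}$ that implements the script on conversations of every length.
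Precision $s^{O(1)}\log n$ suffices at length $n$.
\end{theorem}

Taking $d=1$ gives one depth for all scripts.
Taking $d=\lceil\log k\rceil$ gives $O(\log k)$ layers at polynomial width.

\begin{theorem}\label{thm:poly}
With unrestricted feedforward layers, the same conclusion holds with $O(\log k/\log\log k)$ layers and width $s^{O(1)}$.
\end{theorem}

A language is \emph{piecewise testable} if it is a Boolean combination of languages $\Sigma^*a_1\Sigma^*\cdots a_r\Sigma^*$, where the $a_j$ are letters.

\begin{corollary}\label{cor:pt}
There is a constant $D_0$ such that every piecewise testable language is recognized, at all lengths and with logarithmic precision, by a $D_0$-layer Transformer with explicit feedforward layers.
\end{corollary}

\subsection{Local Pattern Matching}

\paragraph{Matching templates}
Number the positions of a turn from $0$.
Template matching reduces to the following problem (App.~\ref{app:response}).
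We are given sets of positions $S_1,\dots,S_k$, and each position knows which of them contain it.
For $0\le p\le q\le k$, a \emph{$(p,q)$-chain} is a sequence
\[
y_{p+1}\le y_{p+2}\le\dots\le y_q\qquad\text{with } y_j\in S_j .
\]
For an interval $I$, let $M_I$ be the upper triangular Boolean matrix in which $M_I(p,q)=1$ if $I$ contains a $(p,q)$-chain.
Its diagonal entries are $1$.
Each position $x$ must compute $M_{[0,x]}$.

We first treat \emph{dyadic} intervals $[a2^h,(a+1)2^h)$, where $h$ is called the \emph{height}.
Suppose that in each of them we know how early a chain of length at most $c$ can end and how late it can begin.
For a parameter $m$ of our choice, we obtain the same information for length $mc$ in a number of layers that does not depend on $m$.

\paragraph{Describing an endpoint}
Let $x$ be the earliest end of a chain of length $mc$.
The earliest end $y_1$ of its first $c$ steps shares some leading bits with $x$.
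At the first bit where they differ, $x$ has a $1$.
We restart the search in the dyadic interval given by the bits found so far, and repeat.
The binary expansion of $x$ is thus spliced from at most $m$ known endpoints, for example
\[
x=\underbrace{10}_{\text{from }y_1}\;1\;\underbrace{10}_{\text{from }y_2}\;1\;\underbrace{01}_{\text{from }y_3}.
\]
The \emph{description} of $x$ lists the splice points and the steps at which the searches restart.
It has $O(m\log(h+k))$ bits.
A candidate for $x$ supplies all the restart intervals through its own leading bits, so the $m$ searches can be checked at once.

\paragraph{Using later tokens as helpers}
The check also applies to the upper half of the bits alone.
Two rounds of about $2^{h/2}$ checks therefore recover $x$ from its description.
For large $h$, a fraction of about $2^{-h/4}$ of the next $2^h$ tokens is enough to try every description.
These fractions have a finite sum, and in our assignment a token helps at most four intervals.

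\paragraph{From intervals to prefixes}
Results about an interval arrive after a delay equal to its length.
We therefore tile $[0,x]$ with $O(\log x)$ pieces that shrink toward $x$.
We arrange that at most three pieces change from one position to the next, so prefix sums can maintain all their matrices in $O(k^2)$ integers.
It remains to multiply these matrices, and to handle intervals too short to have enough helpers.
The two theorems differ only in these steps.

\paragraph{Option 1: Explicit feedforward layers}
Short intervals are handled by exhaustive search, which is the main cost in width.
The matrices are multiplied using a table that the first tokens of the turn compute from their own positions.

\paragraph{Option 2: Unrestricted feedforward layers}
Short intervals are merged up to $k$ at a time, and one feedforward layer multiplies the matrices.
The width stays polynomial, at a cost of $O(m^2)$ further layers.

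\paragraph{Generating a response}
Matching yields the group boundaries as integers.
We then use the position-based copying mechanism of \citet{friedman2024}, with integer addresses in place of their bounded lookup tables.

\subsection{Cycling through Reassembly Rules}
\label{sec:cycling}

Each \ttt{e:} token records which list of rules its turn uses.
A prefix sum counts the earlier uses of that list, and integer division (Lemma~\ref{lem:arith}) gives the remainder.
This is the modular prefix sum mechanism of \citet{liu2023} and \citet{friedman2024}, with no bound on the count.

\subsection{Memory Queue}
\label{sec:queue}

For the queue we use the classical running-minimum solution of Lindley's recursion \citep{lindley1952}.
Record each event at its \ttt{e:} token.
Let $Z(i)$ be the number of enqueues minus the number of unmatched inputs up to position $i$, and put $F(i)=-\min_{j\le i}Z(j)$.

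We claim that the queue has length $Z+F$ and that $F$ counts the null responses.
Both statements hold at position $0$.
An enqueue raises $Z$ and leaves $F$ unchanged.
An unmatched input lowers $Z$, and it raises $F$ by one exactly when $Z+F$ was $0$, that is, when the queue was empty.
The claim follows by induction.

A prefix sum computes $Z$, and attention with score $-Z(j)$ computes $F$.
An unmatched input recorded at $i$ causes a dequeue exactly when $F(i)=F(i-1)$.
The number $r$ of dequeues up to $i$ is the number of unmatched inputs minus $F(i)$, and the input to be transformed is the $r$th one enqueued.
Neither the queue length nor the number of enqueues is limited.

\section{Discussion and Related Work}

\paragraph{Depth and formal languages}
Depth hierarchies are known for masked hard attention \citep{yang2024a} and for fixed precision \citep{yang2025}.
The second uses the piecewise testable language of words $a^+b^+a^+\cdots$ with $k+1$ blocks, which no fixed-precision Transformer of depth $k$ recognizes.
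With more precision, that particular language can be recognized by counting alternations.
Corollary~\ref{cor:pt} shows that no family of piecewise testable languages gives an infinite hierarchy in our model.

General simulations of automata have depth that grows with the input length or the number of states \citep{liu2023,merrill2025a}.
\citet{hajiaghayi2019} solve two cases of wildcard matching in $O(\log n)$ rounds of massively parallel computation.
Depth independent of a parameter is also the aim of parameterized circuit complexity \citep{bannach2015}.
For copying alone, \citet{guo2026} give a two-layer construction with much lower precision than ours, valid up to a chosen length.

\paragraph{Borrowed mechanisms}
Our programs are a variant of RASP with prefix sums \citep{weiss2021,strobl2025}.
Lookup by quadratic scores appears in \citet{barcelo2024}, division by attention in \citet{merrill2025a}, and the replacement of hard attention by scaled softmax in \citet{yang2024b}.
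Padded Transformers use extra tokens to enumerate cases \citep{merrill2025b,svete2026}; our helpers do so without extra tokens.
The shrinking pieces resemble exponential histograms \citep{datar2002}, with updates staggered in the manner of \citet{overmars1981}.
The table is the Four Russians device \citep{arlazarov1970}, and the search in short intervals guesses intermediate points as in \citet{savitch1970}.
To our knowledge, the short descriptions (Lemma~\ref{lem:desc}) and their use to compose many searches in constant depth (Lemma~\ref{lem:stage}) are new.

\section{Conclusion}

We constructed Transformers of one fixed depth for all ELIZA scripts and all conversation lengths.
At logarithmic precision, the number of successive searches in a template therefore does not by itself force a model to be deep.

\paragraph{Limitations}
We do not obtain constant depth and polynomial width together, and we prove no lower bound on the tradeoff.
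The constants are large, so for templates with few wildcards the construction of \citet{friedman2024} is smaller.
Our activations grow with the input length, and we do not treat layer normalization or ELIZA's pre-transformation rules.
We ran no experiments and make no claim that training finds these mechanisms.

\appendix
\section{Construction Details}
\label{app}

\subsection{Programs}
\label{app:programs}

A \emph{register} holds an integer at each position.
A \emph{program} starts with registers for the constant $1$, the position $i$ and the token indicators.
It defines each further register from earlier ones by one of these operations:
\begin{itemize}
\item[(L)] an integer linear combination of registers, the product of two, or the ReLU of one, at the same position;
\item[(S)] a prefix sum $\sum_{j\le i}v(j)$;
\item[(A)] the value $v(j^*)$, where $j^*$ is the last $j\le i$ maximizing a score $\sum_r a_r(i)b_r(j)$.
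\end{itemize}
An \emph{unrestricted} program may also apply any function of the registers at $i$ with values in $\{0,\dots,i+1\}$.
The \emph{depth} is the length of the longest sequence of dependent operations.
The \emph{size} is the number of registers and operands, plus the largest magnitude of a coefficient.

\begin{lemma}\label{lem:compile}
A program of depth $D\ge1$ and size $W$ is computed exactly, at every length $n$, by one Transformer with $O(D)$ layers, width $W^{O(1)}$ and precision $2^{O(D)}\log(W(n+2))$.
Its feedforward layers are explicit unless the program is unrestricted.
\end{lemma}

\begin{proof}
The initial registers at positions up to $i$ are bounded by $(W(i+2))^2$, and each level of operations at most squares the bound.
Hence all registers there are bounded by $B(i)=(W(i+2))^{2^{D+1}}$.

Give each register and each intermediate result its own coordinate, and run operations of equal depth in parallel.
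Uniform attention to the indicator of the first token gives $1/(i+1)$, and a reciprocal followed by rounding gives $i+1$.
Gated units compute (L), since $ab=a\,\mathrm{ReLU}(b)-a\,\mathrm{ReLU}(-b)$.
For (S), take the uniform average, multiply by $i+1$ and round.

For (A), the integer score $(i+1)\sum_r a_r(i)b_r(j)+j$ is maximized at $j^*$ with margin at least $1$.
Multiply it by $C(i+1)$; the required query coordinates are computed by (L).
The softmax output is then within $2B(i)\,i\,e^{-C(i+1)}$ of $v(j^*)$.
For a suitable $C=2^{O(D)}\log(2W)$ this is below $1/4$ for all $i$, so rounding gives $v(j^*)$.

All activations have magnitude $B(n)^{O(1)}$.
Between roundings, numerical errors are amplified by at most $B(n)^{O(1)}$.
This gives the precision bound.
\end{proof}

\paragraph{Remark on rounding}
Gated units alone suffice if $i$ is supplied as an input coordinate and the factor $C(i+1)$ is replaced by an inverse temperature $\beta=O(D\log B)$, where $B=B(n)$.
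The argument follows \citet{yang2024b}.
If the operands have error $\epsilon\le1$, then (L), (S) and the unscaled scores have error $B^{O(1)}\epsilon$.
While that is below $1/4$, the position $j^*$ keeps margin $1/2$, so (A) has error at most $\epsilon+B^{O(1)}e^{-\beta/2}$.
By induction all errors are at most $B^{O(D)}e^{-\beta/2}$, which is small enough for a suitable such $\beta$.

\subsection{Input Segmentation and Position Arithmetic}

\paragraph{Local operations}
For an integer $a$, the indicator of $a\ge1$ is $\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)$.
Comparisons, conjunctions and disjunctions of any fan-in, case distinctions, and minima by pairwise comparison therefore have constant depth and polynomial size.
Infinite and missing values are represented by flags.
A subroutine called outside its stated range returns some integer, which a case distinction discards.

\paragraph{Lookups}
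A position $j$ \emph{publishes} registers under a \emph{key}, which is a tuple of registers.
An extra key coordinate marks positions that publish nothing.
Given a register $v$ with $0\le v(j)\le j$, position $i$ applies (A) with the score
\[
-(i+1)\,\lVert \mathrm{key}(j)-\mathrm{query}(i)\rVert^2-v(j),
\]
which expands into the required form.
Among positions whose key equals the query, this selects one with least $v$, and the last such position in case of a tie.
We take $v=0$ unless we ask for a least value.
Retrieving the key as well shows whether there was a match.
In particular, $i$ can read any register at any position $j\le i$ that it can name.

\paragraph{Segments}
A \emph{segment} runs from a delimiter, or the first token, up to but excluding the next delimiter.
A prefix sum numbers the segments, and a lookup finds the start of the current one.
This gives the local position $x\le i$, with $x=0$ at the delimiter.
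To confine lookups to a segment, we add its number to the keys and queries.
To confine prefix sums, we subtract the sum accumulated before its start.

\paragraph{Arithmetic}
For $a\ge1$, let $\low(a)=2^{\nu(a)}$ be the largest power of two dividing $a$.

\begin{lemma}\label{lem:arith}
In constant depth and size, position $i$ can compute:
$\lfloor a/b\rfloor$ and $a\bmod b$ for $0\le a<4(i+1)$ and $b\ge1$;
$\lfloor\log a\rfloor$ and $\nu(a)$ for $1\le a\le i$;
and $2^t$ for integers $t\ge0$ with $2^t<4(i+1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a nondecreasing register with $\phi(0)=0$, and let $a\ge0$ and $b\ge1$.
The largest $j\le i$ with $b\phi(j)\le a$ is the last maximizer of $(j+1)a-b\sum_{j'\le j}\phi(j')$, so (A) finds it.
With $\phi(j)=j$ we obtain $\lfloor a/(4b)\rfloor$, and three comparisons then give $\lfloor a/b\rfloor$.
With $\phi(j)=j^2$ we obtain $\lfloor\sqrt i\rfloor$.

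Each position $j\ge1$ writes $j=c^2+r$ with $c=\lfloor\sqrt j\rfloor$, and publishes $r$ under the key $c$ if $r$ is an odd divisor of $c$.
If $c\ge1$ and $c^2+c\le i$, then position $i$ obtains the largest odd divisor of $c$ from the last publisher, and hence obtains $\low(c)$.
Position $c^2+c$ marks itself if $\low(c)=c$.

From the last mark, a position $i\ge2$ learns the largest power of two $c$ with $c^2+c\le i$.
Then $i<4c^2+2c\le6c^2$, so $i=a_2c^2+a_1c+a_0$ with $0\le a_0,a_1<c$ and $1\le a_2\le5$.
If $a_r$ is the lowest nonzero digit, then $\low(i)=c^r\low(a_r)$.
Here $\low(a_r)$ comes from the previous paragraph if $r\le1$, and from five cases if $r=2$.
Also $\low(1)=1$.

Each position $i\ge1$ now knows whether it is a power of two, and a prefix sum gives $\lfloor\log i\rfloor$.
Lookups give $\lfloor\log a\rfloor$ and $\nu(a)=\log\low(a)$ for $a\le i$, and $2^t$ for $2^t\le i$.
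For the stated range use $2^t=4\cdot2^{t-2}$, treating $t\le1$ separately.
\end{proof}

\subsection{Template Matching}
\label{app:matching}

In this subsection all positions are local to a segment.

\begin{proposition}\label{prop:chains}
Let $2\le m\le k$.
Given indicator registers for $S_1,\dots,S_k$, the matrix $M_{[0,x]}$ can be computed at every position $x$ by
\begin{enumerate}
\item a program of depth $O(\log k/\log m)$ and size $k^{O(m^3)}$;
\item an unrestricted program of depth $O(m^2+\log k/\log m)$ and size $k^{O(1)}$.
\end{enumerate}
\end{proposition}

\paragraph{Summaries}
For $p<q$, let $\en_I(p,q)$ be the least last element of a $(p,q)$-chain in $I$, or $+\infty$ if there is none.
Let $\be_I(p,q)$ be the greatest first element, or $-\infty$.
The \emph{$c$-summary} of $I$ lists these values for $q-p\le c$, and so determines the corresponding entries of $M_I$.

If $I$ consists of an interval $I_0$ followed by an interval $I_1$, then splitting chains at the boundary gives the Boolean product $M_I=M_{I_0}M_{I_1}$ and
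\begin{equation}\label{eq:merge}
\en_I(p,q)=\min\Bigl(\{\en_{I_0}(p,q)\}\cup\{\en_{I_1}(\mu,q): p\le\mu<q,\ M_{I_0}(p,\mu)=1\}\Bigr).
\end{equation}
The formula for $\be_I$ is symmetric.

When $0<q-p\le mc$, put $\theta_j=\min(q,p+jc)$ for $0\le j\le m$.
Call $x_0\le\dots\le x_m$ \emph{linked} if each $[x_{j-1},x_j]$ contains a $(\theta_{j-1},\theta_j)$-chain.
We use two facts.
\begin{itemize}
\item[(F1)] If $x_0,\dots,x_m$ is linked, then $[x_0,x_m]$ contains a $(p,q)$-chain.
\item[(F2)] If $\en_I(p,q)$ is finite, then $x_0=\min I$ and $x_j=\en_I(p,\theta_j)$ for $j\ge1$ form a linked sequence.
\end{itemize}
The first follows by concatenation.
For the second, take a $(p,\theta_j)$-chain in $I$ ending at $x_j$.
If $j=1$, it lies in $[x_0,x_1]$.
If $j>1$, its element with index $\theta_{j-1}$ is at least $x_{j-1}$, so $x_{j-1}\le x_j$ and the later elements lie in $[x_{j-1},x_j]$.

\paragraph{Describing an endpoint}
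Number bits from $0$, starting with the least significant.
Let $J_t(y)$ be the dyadic interval of height $t$ containing $y$.
Fix $c\ge1$ and a dyadic interval $I$ of height $h$.

A \emph{description} is a list $\sigma=(t_l,p_l,q_l)_{l=1}^r$ with $1\le r\le m$, heights $h=t_1>\dots>t_r\ge0$, and indices $0\le p_l<q_l\le k$ satisfying $q_l-p_l\le c$.
Put $t_{r+1}=-1$.
For $y\in I$ and $0\le\tau\le h$, say that $y$ \emph{passes $\sigma$ down to $\tau$} if, for every $l$ with $t_l\ge\tau$:
\begin{itemize}
\item[(a)] $l=1$, or bit $t_l$ of $y$ is $1$; and
\item[(b)] $\en_{J_{t_l}(y)}(p_l,q_l)$ is finite and agrees with $y$ in every bit numbered at least $\max(\tau,t_{l+1}+1)$.
\end{itemize}
This test reads at most $m$ entries of $c$-summaries, and $y$ and $\sigma$ determine in advance which ones.

\begin{lemma}\label{lem:desc}
Suppose that $0<q-p\le mc$ and that $x=\en_I(p,q)$ is finite.
There is a description $\sigma$ such that, for all $y\in I$ and $0\le\tau\le h$, the position $y$ passes $\sigma$ down to $\tau$ if and only if $J_\tau(y)=J_\tau(x)$.
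\end{lemma}

\begin{proof}
Start with $t_1=h$ and $p_1=p$.
Writing $I_l=J_{t_l}(x)$, we maintain
\[
\en_{I_l}(p_l,q)=x\qquad\text{and}\qquad p+(l-1)c\le p_l<q .
\]
Put $q_l=\min(q,p_l+c)$ and $y_l=\en_{I_l}(p_l,q_l)$, so that $y_l\le x$.
If $y_l=x$, stop with $r=l$.
Otherwise $q_l=p_l+c<q$.
Let $t_{l+1}$ be the highest bit in which $y_l$ and $x$ differ.
Then $t_{l+1}<t_l$, this bit of $x$ is $1$, and $y_l$ lies to the left of $I_{l+1}$.

Let $L$ be the part of $I_l$ to the left of $I_{l+1}$, and let $p_{l+1}$ be the largest index such that $L$ contains a $(p_l,p_{l+1})$-chain.
Since $y_l\in L$, we have $p_{l+1}\ge p_l+c$.
Since $L$ ends before $x$, we have $p_{l+1}<q$.
Every $(p_{l+1},q)$-chain in $I_{l+1}$ extends to a $(p_l,q)$-chain in $I_l$, so it ends no earlier than $x$.
Conversely, take a $(p_l,q)$-chain in $I_l$ ending at $x$.
By the maximality of $p_{l+1}$, its elements with larger index lie outside $L$, and hence in $I_{l+1}$.
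This restores the invariant.
Since $p+(r-1)c<q\le p+mc$, the process stops with $r\le m$.

For every $l\le r$, the position $y_l$ agrees with $x$ in all bits above $t_{l+1}$.
If $J_\tau(y)=J_\tau(x)$, then $J_{t_l}(y)=I_l$ whenever $t_l\ge\tau$, so (a) and (b) hold.

Conversely, suppose that $y$ passes.
We have $J_{t_1}(y)=I_1$.
Suppose that $t_l\ge\tau$ and $J_{t_l}(y)=I_l$.
By (b), $y$ agrees with $y_l$, and so with $x$, in all bits numbered at least $\max(\tau,t_{l+1}+1)$.
If $t_{l+1}<\tau$, we are done.
Otherwise (a) shows that bit $t_{l+1}$ of $y$ is $1$, as it is in $x$.
Then $J_{t_{l+1}}(y)=I_{l+1}$, and we continue with $l+1$.
\end{proof}

\paragraph{Certificates}
Suppose $h\ge1$ and let $x_0,\dots,x_m\in I$.
A pair $(t,\mu)$ with $0\le t<h$ and $\theta_{j-1}\le\mu\le\theta_j$ \emph{confirms link $j$} if the intervals $J=J_t(x_{j-1})$ and $J'=J_t(x_j)$ satisfy:
\begin{itemize}
\item $\max J\le\min J'$;
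\item $\mu=\theta_{j-1}$ or $\be_J(\theta_{j-1},\mu)\ge x_{j-1}$;
\item $\mu=\theta_j$ or $\en_{J'}(\mu,\theta_j)\le x_j$.
\end{itemize}
A sequence is linked if and only if each link is confirmed by some pair.
Indeed, the conditions give $x_{j-1}\le x_j$ and two chains that concatenate inside $[x_{j-1},x_j]$.
For the converse, if $x_{j-1}=x_j$, take $t=0$ and $\mu=\theta_{j-1}$.
Otherwise let $t$ be their highest differing bit.
Then $J$ and $J'$ are adjacent and cover $[x_{j-1},x_j]$, and we split the chain at their boundary to obtain $\mu$.

A \emph{certificate} consists of $m$ descriptions $\sigma_1,\dots,\sigma_m$ and $m$ pairs $(t,\mu)$.
It has at most $m(3m+3)\le5m^2$ fields, each an integer in $[0,h+k]$.
We encode it, with fields of equal length, as an integer of
\[
g(h)=5m^2\bigl(\lfloor\log(h+k)\rfloor+1\bigr)
\]
bits.
Let $h_0$ be the least positive integer such that $h\ge4g(h)+20$ for all $h\ge h_0$.
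Since $m\le k$, we have $h_0=O(m^2\log k)$.
A dyadic interval is \emph{short} if its height is below $h_0$, and \emph{long} otherwise.

\paragraph{Short intervals}
We store the $k$-summary of each short interval at its last position, with separate registers for each height.

\emph{Option 1.}
Each position fetches the indicators of the last $2^{h_0}$ positions, using zeros before the start of the segment.
It computes $M_{[a,b]}$ for every interval $[a,b]$ in this window as follows.
Entries with $q-p=1$ are disjunctions of indicators.
Given the entries with $q-p\le c$, facts (F1) and (F2) express an entry with $q-p\le mc$ as a disjunction, over at most $2^{mh_0}$ sequences $a=x_0\le\dots\le x_m\le b$, of conjunctions of known entries.
After $\lceil\log k/\log m\rceil$ rounds all entries are known.
Then $\en_I(p,q)$ is the least $b\in I$ with $M_{[\min I,b]}(p,q)=1$, and $\be_I$ is symmetric.
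The depth is $O(\log k/\log m)$ and the size is $k^{O(1)}2^{O(mh_0)}=k^{O(m^3)}$.

\emph{Option 2.}
The summary of a single position depends only on that position and its indicators.
An interval of height $h$ is a union of at most $k$ intervals of height $\max(0,h-\lfloor\log k\rfloor)$.
By \eqref{eq:merge}, its summary is a function of theirs, which its last position can fetch.
All short intervals are thus handled in depth $O(h_0/\log k)=O(m^2)$ and size $k^{O(1)}$.

\paragraph{Using later tokens as helpers}
The interval $[a2^h,(a+1)2^h)$ is \emph{ready at $x$} if $x\ge(a+2)2^h$, or if $h=0$ and $x\ge a$.
We say that $c$-summaries are \emph{readable} if, from the registers computed so far, each position can obtain any requested entry of the $c$-summary of any interval ready there, in constant depth and size $k^{O(1)}$.
For short intervals this takes a lookup at $\max I$ and a case distinction on $(h,p,q)$.

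The $1$-summaries are readable.
Let each element of $S_j$ publish its position under its rank in $S_j$, which is a prefix sum.
The prefix sums at $\min I-1$ and $\max I$ show whether $S_j$ meets $I$, and give the ranks of its first and last elements there.

\begin{lemma}\label{lem:stage}
If $c$-summaries are readable, then a constant number of rounds of $k^{O(1)}$ reads and other operations makes $mc$-summaries readable.
The new reading procedure does not call the old one.
\end{lemma}

\begin{proof}
We treat all pairs $(p,q)$ with $0<q-p\le mc$ in parallel, in separate registers.
It suffices to compute $\en_I(p,q)$ for long $I$.
Indeed, reflecting $I$ and reversing the list $S_1,\dots,S_k$ preserves dyadic subintervals and exchanges $\en$ with $\be$, so a second copy of the procedure in reflected coordinates computes $\be_I$.

\emph{Assigning helpers.}
Let $I=[a2^h,(a+1)2^h)$.
Its \emph{helpers} are the positions $x$ in the right half of $[(a+1)2^h,(a+2)2^h)$ with $\nu(x)=\lfloor h/4\rfloor$.
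There are $2^{h-\lfloor h/4\rfloor-2}$ of them, and they all precede any position at which $I$ is ready.

A position $x\ge1$ can help only at the four heights $4\nu(x),\dots,4\nu(x)+3$, and we use separate registers for each value of $h\bmod4$.
It helps at such a height $h$ exactly when $h_0\le h\le\lfloor\log x\rfloor$ and bit $h-1$ of $x$ is $1$.
In that case $a=\lfloor x/2^h\rfloor-1$, and its rank among the helpers, counted from $0$, is $\lfloor(x\bmod2^{h-1})/2^{\nu(x)+1}\rfloor$.
Lemma~\ref{lem:arith} computes these quantities.

Every helper satisfies $x\ge(a+1)2^h+2^{h-1}$, so every proper dyadic subinterval of $I$ is ready at $x$.
The helper obtains the $c$-summary of $I$ itself from the two halves of $I$, by \eqref{eq:merge}.

\emph{Assigning tasks.}
Put $\tau=\lfloor h/2\rfloor$.
A \emph{task} is a triple $(\rho,\gamma,o)$ with $\rho\in\{0,1,2\}$, $0\le\gamma<2^{g(h)}$ and $0\le o<2^{h-\tau}$.
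Since $h\ge4g(h)+20$, we have
\[
2+g(h)+\lceil h/2\rceil\le h-\lfloor h/4\rfloor-2,
\]
so there are at least as many helpers as tasks.
Assign the tasks to the helpers from left to right in lexicographic order.
Tasks with smaller $\rho$ then lie at earlier positions.
A helper decodes its task, and then all fields of $\gamma$ in parallel, by Lemma~\ref{lem:arith}.
It does nothing if it has no task or if $\gamma$ is not a well-formed certificate.
Otherwise it acts as follows, using separate registers for each $j=1,\dots,m$.
\begin{itemize}
\item If $\rho=0$, let $y=\min I+o2^\tau$.
For each $j$ such that $y$ passes $\sigma_j$ down to $\tau$, publish $y$ under the key $(h,a,0,\gamma)$.
\item If $\rho=1$ and $o<2^\tau$, then for each $j$ look up the least $y$ published under $(h,a,0,\gamma)$.
If it exists and $y+o$ passes $\sigma_j$ down to $0$, publish $y+o$ under $(h,a,1,\gamma)$.
\item If $\rho=2$, then for each $j$ look up the least value $x_j$ published under $(h,a,1,\gamma)$, and put $x_0=\min I$.
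If all these values exist and the pairs in $\gamma$ confirm all $m$ links, publish $x_m$ as a \emph{result} under $(h,a)$.
\end{itemize}
Within each of the three steps, all reads of summaries are made in parallel.
The number of rounds is therefore constant, and the number of operations is $k^{O(1)}$.

\emph{Correctness.}
A result is the last term of a linked sequence in $I$.
By (F1), if there is a result, then $\en_I(p,q)$ is finite and no result is smaller than it.
Conversely, suppose that $\en_I(p,q)$ is finite, and take the linked sequence in (F2).
Let $\gamma$ consist of the descriptions of $x_1,\dots,x_m$ from Lemma~\ref{lem:desc} and of pairs confirming the links.
For this $\gamma$ and each $j$, the first step publishes exactly $\min J_\tau(x_j)$, and the second publishes exactly $x_j$.
The third step then publishes $x_m=\en_I(p,q)$.

Hence $\en_I(p,q)$ is the least result under $(h,a)$, or $+\infty$ if there is none.
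A lookup retrieves it at any position where $I$ is ready.
\end{proof}

After $\lceil\log k/\log m\rceil$ applications of Lemma~\ref{lem:stage}, the $k$-summaries are readable.
In particular, each position can read $M_I$ for any interval $I$ ready there.

\paragraph{From intervals to prefixes}
Define cut points $z_0(x)=x+1$ and
\[
z_h(x)=2^h\max\bigl(0,\lfloor x/2^h-3/2\rfloor\bigr)\qquad(h\ge1).
\]
For $h\ge1$ they satisfy
\begin{equation}\label{eq:cuts}
x-\tfrac52\,2^h<z_h(x)\le\max\bigl(0,\,x-\tfrac32\,2^h\bigr).
\end{equation}
It follows that $z_{h+1}(x)\le z_h(x)$ for all $h\ge0$.
Let $P_h(x)=[z_{h+1}(x),z_h(x))$, and put $H=\lfloor\log\max(x,1)\rfloor$.
The pieces with $h>H$ are empty and the others tile $[0,x]$, so
\begin{equation}\label{eq:product}
M_{[0,x]}=M_{P_H(x)}\cdots M_{P_1(x)}M_{P_0(x)}.
\end{equation}
An empty piece contributes the identity matrix.
By \eqref{eq:cuts}, $P_h(x)$ is a union of at most five dyadic intervals of height $h$, all ready at $x$.
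Position $x$ can therefore compute the matrix of any one piece in constant depth and size $k^{O(1)}$.

To obtain all the matrices at once, define for $p<q$
\[
A_{pq}(x)=\sum_{h=0}^{H}2^h\,M_{P_h(x)}(p,q)<2(x+1).
\]
For $x,h\ge1$, the cut $z_h(x)$ can differ from $z_h(x-1)$ only if $x\equiv2^{h-1}\pmod{2^h}$, that is, if $h=\nu(x)+1$.
Hence $P_h(x)=P_h(x-1)$ unless $h\in\{0,\nu(x),\nu(x)+1\}$.
Intervals ready at $x-1$ are ready at $x$.
So position $x$ can compute the old and new matrices of these pieces, and with them $A_{pq}(x)-A_{pq}(x-1)$.
The powers of two involved are at most $2^{\nu(x)+2}\le4x$, within the range of Lemma~\ref{lem:arith}.
Position $0$ computes $A_{pq}(0)$ directly.
A prefix sum now gives $A_{pq}(x)$ at every $x$.

\paragraph{Multiplying the pieces}
In an unrestricted program, \eqref{eq:product} is a position-wise function of the registers $A_{pq}$.
This proves part 2 of Proposition~\ref{prop:chains}.

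For part 1 we build a table.
A tuple $\alpha=(\alpha_{pq})_{p<q}$ of $\ell$-bit integers encodes upper triangular Boolean matrices $G_0,\dots,G_{\ell-1}$ with unit diagonal, where $G_t(p,q)$ is bit $t$ of $\alpha_{pq}$.
Write $G(\alpha)=G_{\ell-1}\cdots G_0$.
Let $E=k(k+1)/2+k$.
A position $y$ with $\lfloor\log y\rfloor=E\ell$, for some $\ell\ge1$, interprets its lower $E\ell$ bits as a tuple $\alpha$ and $k$ further $\ell$-bit integers $t_0,\dots,t_{k-1}$.

For $p<q$, list the indices $p'\in[p,q)$ with $t_{p'}\ne0$ as $p_1<\dots<p_r$, and put $p_{r+1}=q$.
Say that $y$ \emph{witnesses} $(p,q)$ if
\[
t_p\ne0,\qquad \ell\ge t_{p_1}>\dots>t_{p_r},\qquad G_{t_{p_l}-1}(p_l,p_{l+1})=1\quad(1\le l\le r).
\]
This test has constant depth and size $k^{O(1)}$: for each pair of indices in parallel, check whether they are consecutive in the list, and if so check the conditions on that pair.
For each $(p,q)$, the witnesses publish a flag under the key $(\ell,\alpha)$.

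We have $G(\alpha)(p,q)=1$ exactly when there is a path from $p$ to $q$ through the $\ell$ factors.
Such a path is specified by the indices it leaves and the factors at which it leaves them, which is what a witness encodes.
All such encodings occur among the positions, because $\ell<2^\ell$.
Any position $x\ge2^{E\ell+1}$ can therefore obtain $G(\alpha)$ by one lookup per entry.

If $H\le E$, position $x$ extracts the at most $E+1$ factors of \eqref{eq:product} directly from the bits of the $A_{pq}(x)$.
Otherwise it puts $\ell=\lfloor(H-1)/E\rfloor\ge1$.
Then $2^{E\ell+1}\le x$ and $H+1\le(2E+1)\ell$.
It cuts each $A_{pq}(x)$ into $2E+1$ consecutive blocks of $\ell$ bits, with zeros above bit $H$, and looks up the product for each block.

In both cases at most $2E+1=O(k^2)$ matrices remain.
An entry of a product of $m$ matrices is a disjunction of $(k+1)^{m-1}$ conjunctions.
An $m$-ary tree of such products has depth $O(\log k/\log m)$ and size $k^{O(m)}$.
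This completes the proof of Proposition~\ref{prop:chains}.\qed

\subsection{Decomposing an Input and Generating a Response}
\label{app:response}

\paragraph{From templates to chains}
Write a template as $u_0\,\ttt{0}\,u_1\,\ttt{0}\cdots\ttt{0}\,u_\kappa$, with $\kappa\le k$.
Each block $u_j$ is free of wildcards and matches a fixed number $|u_j|\ge0$ of words.
Put $\Lambda=\sum_j|u_j|$ and $\Lambda_j=\sum_{j'>j}|u_{j'}|$.
Let the user's words occupy local positions $1,\dots,N$.
For $0\le j\le\kappa$, define
\[
S_j=\{y\in[\Lambda,N]:\ u_j\text{ matches the }|u_j|\text{ words ending at position }y-\Lambda_j\},
\]
and let $S_j$ be empty for $\kappa<j\le k$.
Position $y$ decides membership in constant depth by reading the last $\Lambda$ words.

If the wildcards have lengths $f_1,\dots,f_\kappa$, then $u_j$ ends at $y_j-\Lambda_j$, where $y_j=\Lambda+f_1+\dots+f_j$.
Matches therefore correspond bijectively to sequences
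\[
\Lambda=y_0\le y_1\le\dots\le y_\kappa=N\qquad\text{with } y_j\in S_j .
\]
For $\kappa=0$ the condition is $N=\Lambda\in S_0$.
For $\kappa\ge1$, a match exists exactly when $\Lambda\in S_0$, $N\in S_\kappa$ and $M_{[0,N]}(0,\kappa-1)=1$.

When there is a match, the values $y_j=\en_{[0,N]}(0,j)$ for $1\le j<\kappa$ are nondecreasing, satisfy $y_j\in S_j$, and are each as small as possible.
They therefore give the lexicographically least match.
Each $y_j$ equals the number of $x\in[0,N]$ with $M_{[0,x]}(0,j)=0$, which is a prefix sum.
Every group boundary is at a constant offset from one of $y_0,\dots,y_\kappa$.

We run this computation for all templates in parallel, with every position treating itself as $N$.
The \ttt{e:} token reads the results from the preceding position, converts the boundaries to global positions, and selects the matching template of highest rank.

\paragraph{Reassembly}
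By Sections~\ref{sec:cycling} and~\ref{sec:queue}, the \ttt{e:} token determines its rule in constant further depth.
At an enqueue, it also publishes the boundaries for the memory template under the number of enqueues so far.
At the $r$th dequeue, it looks up the boundaries published under $r$.

A position in the response has local position $x$, the number of words already generated.
It fetches the rule number and the boundaries from its \ttt{e:} token.
For every rule in parallel, it computes the cumulative lengths $0=L_0\le L_1\le\cdots$ of the rule's parts, which are affine in the boundaries, and it keeps those of the selected rule.

If $L_{j-1}\le x<L_j$, the next word comes from part $j$.
It is either a constant or the word at offset $x-L_{j-1}$ in a known group.
In the second case a lookup retrieves its indicators, and a linear map applies the translation.
If $x$ is the total length, the next token is \ttt{u:}.
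The indicators of the next token serve as the logits.

\paragraph{Proofs of the main results}
Apart from one parallel copy of Proposition~\ref{prop:chains} per template, the program has constant depth and size $s^{O(1)}$.

For Theorem~\ref{thm:main}, use part 1 with $m=\lceil k^{1/(3d)}\rceil$.
Then $2\le m\le k$, $\log k/\log m\le3d$ and $m^3\le8k^{1/d}$.
For Theorem~\ref{thm:poly}, use part 2 with $m=\lceil(\log k)^{1/4}\rceil$.
Then $2\le m\le k$ and $m^2+\log k/\log m=O(\log k/\log\log k)$.
In both cases the program has depth $D=O(\log k)$, and its size $W$ satisfies $\log W\le s^{O(1)}$.
Lemma~\ref{lem:compile} gives the stated depth, width and precision.

For Corollary~\ref{cor:pt}, the language $\Sigma^*a_1\Sigma^*\cdots a_r\Sigma^*$ is defined by the template $\ttt{0}\,a_1\,\ttt{0}\cdots a_r\,\ttt{0}$.
Treat the whole input as one segment and use part 1 with $m=k$.
The last position computes all the match indicators in constant depth, and it evaluates their Boolean combination in disjunctive normal form.\qed

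\end{document}
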